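# Optimal Sketch Size for Distributed Second Order Optimization with Unbiased Thinning and Shared Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods average the steps that $q$ workers compute from small row samples of the data. Dereziński, Bartan, Pilanci and Mahoney removed the bias of these steps by determinantal sampling. They obtained the convergence rate $1/(\alpha q)$ with $\alpha d_\lambda\,\mathrm{polylog}(n,\kappa,1/\delta)$ rows per worker, where $d_\lambda$ is the effective dimension. We obtain the same rate with $O(\alpha d_\lambda)$ expected rows per worker, with no logarithmic factor, for all $\alpha,q\ge1$. Our sketches are generated jointly. The inverse of each one is exactly unbiased, and the rate holds with probability one. If a small failure probability is allowed, the rate is attained in input sparsity time plus $\tilde O(\alpha d^\omega)$ per sketch. We also prove a matching lower bound: when $mq\le cd^2/\log d$, no choice of $q$ reweighted samples of $m$ rows has a worst-case rate better than a constant times $d/(mq)$.

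## 1 Introduction

We study how much data each worker needs in distributed second order optimization. Each of $q$ workers receives a reweighted sample of the rows of the data matrix and uses it to approximate the Hessian. A server averages the resulting Newton steps. Inverting a sampled Hessian introduces a bias that averaging cannot remove [WRXM18].

Dereziński, Bartan, Pilanci and Mahoney [DBPM20] eliminated this bias with *surrogate sketches*, which add a determinantal point process (DPP) to an independent leverage score sample. Their sketch size contains the factor $\mathrm{polylog}(n,\kappa,1/\delta)$. Logarithms enter twice, first in making each sketch accurate and then in controlling the average of the inverses in spectral norm. Linear-size sparsifiers [BSS12] avoid the first loss, but their inverses are biased.

In this paper we remove both losses and keep exact unbiasedness. We start from the full data and repeatedly delete a row or double its weight, using a coin that preserves the expected inverse. Two barriers decide when such a move is safe. One protects the individual sketch. The other is shared by all workers and protects the sum of the inverses. We call the resulting samples *thinned sketches*.

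### 1.1 Debiasing via Thinned Sketches

We state our results for regularized least squares and treat convex losses in Sections 3 and 4. Let $A\in\mathbb R^{n\times d}$, $n\ge d$, have rows $a_i^\top$. For $\lambda>0$, let
$$f(x)=\tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2,\qquad x^*=\operatorname{argmin}f,\qquad H=A^\top A+\lambda I .$$
Let $\kappa$ be the condition number of $H$, and let $d_\lambda=\operatorname{tr}(A^\top AH^{-1})$ be the effective dimension. Inside $O(\cdot)$, read $d_\lambda$ as $\max\{d_\lambda,1\}$.

**Definition 1.** A *row sketch* is a matrix $H_w=\sum_iw_ia_ia_i^\top+\lambda I$ with $w\in\mathbb R^n_{\ge0}$. Its *size* $\#(w)$ is the number of nonzero weights. The *error* of a symmetric estimate $M$ of $H^{-1}$ is $\operatorname{err}(M)=\|H^{1/2}MH^{1/2}-I\|$.

Running times count exact real operations. We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $q$ and $1/\delta$. The letters $c,C$ denote positive absolute constants.

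**Theorem 1.** *Let $\alpha\ge1$, $q\ge1$ and $r\ge\max\{d_\lambda,1\}$. In expected time $\tilde O\big((n+q\alpha r+qd)\,d^{\omega-1}\big)$ one can generate row sketches $\hat H_1,\dots,\hat H_q$, of sizes $m_1,\dots,m_q$, with the following properties.*

*(a) $\mathbb E[\hat H_k^{-1}]=H^{-1}$ for every $k$.*

*(b) With probability one,*
$$\max_k\operatorname{err}(\hat H_k^{-1})\le\frac1{\sqrt\alpha}\qquad\text{and}\qquad\operatorname{err}\Big(\frac1q\sum_{k=1}^q\hat H_k^{-1}\Big)\le\frac1{\sqrt{\alpha q}} .$$

*(c) $\Pr\{m_k>C\alpha rt\}\le e^{-r\sqrt t}$ for every $k$ and $t\ge1$.*

The smallest choice of $r$ gives $\mathbb E[m_k]=O(\alpha d_\lambda)$. The choice $r=d_\lambda+\log(eq/\delta)$ bounds all $q$ sizes by $C\alpha r$ with probability $1-\delta$.

The size of a surrogate sketch is also random, and exact unbiasedness makes this unavoidable. Let the rows of $A$ be the edge vectors of a path on $d$ vertices, and take $\lambda$ so large that $d_\lambda\le1$. The entry $(H^{-1})_{1d}$ is nonzero, but it vanishes for every sketch that omits an edge. An unbiased sketch must therefore sometimes contain all the edges.

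### 1.2 Optimal Convergence Guarantees for the Distributed Newton Method

Given the sketches, the Distributed Iterative Hessian Sketch (IHS) performs the update
$$x_{t+1}=x_t-\frac1q\sum_{k=1}^q\hat H_k^{-1}\nabla f(x_t).\tag{1}$$
The main theorem of [DBPM20] (their Theorem 2) gives the rate $1/(\alpha q)$ for $\alpha\ge d$, at a cost of $O(\mathrm{nnz}(A)\log n+\alpha d^3\,\mathrm{polylog}(n,\kappa,1/\delta))$ per sketch. Our main result is the following.

**Theorem 2.** *Let $\alpha\ge1$, $q\ge1$ and $\delta\in(0,1/2)$. There is an algorithm that returns $q$ row sketches, each of expected size $O(\alpha d_\lambda)$, in total expected time*
$$O(\mathrm{nnz}(A)\log(n/\delta))+\tilde O(q\,\alpha d^\omega),$$
*such that with probability $1-\delta$ the iterates (1) satisfy, for all $x_0$ and $t$,*
$$\|x_t-x^*\|^2\le\rho^t\kappa\,\|x_0-x^*\|^2,\qquad\rho=\frac1{\alpha q}.$$
*With the sketches of Theorem 1, the same bound holds with probability one.*

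In terms of the expected sketch size $m\ge Cd_\lambda$, the rate is $O(d_\lambda/(mq))$. In the worst case this cannot be improved, even with unlimited computation, negative weights, and a separate regularizer for every worker.

**Theorem 3.** *Let $2\le d\le N\le cd^2/\log d$ be integers and let $\lambda=1$. There is a matrix $A$ with $d_\lambda\ge d/2$ for which the following holds. Take any $q$, any nonempty sets $S_1,\dots,S_q$ with $\sum_k|S_k|\le N$, and any invertible matrices*
$$\hat H_k=\sum_{i\in S_k}w_{ki}a_ia_i^\top+\lambda_kI,\qquad w_{ki},\lambda_k\in\mathbb R .$$
*Then there is $x_0\ne x^*$ for which (1) satisfies $\|x_t-x^*\|^2\ge(cd/N)^t\|x_0-x^*\|^2$ for all $t$.*

**Remark 4.** Averaging weights and a fixed step size can be absorbed into $w_{ki}$ and $\lambda_k$. For sketches of expected size $m$, Markov's inequality shows that the bound applies with $N=\lceil2mq\rceil$ at least half the time. The range of $N$ is best possible up to the factor $\log d$, because by Carathéodory's theorem one row sketch of size $d(d+1)/2$ can equal $H$.

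| | Sketches | Expected rows per worker | Time per worker |
|---|---|---|---|
| [DBPM20] | i.i.d. | $\alpha d_\lambda\,\mathrm{polylog}(n,\kappa,1/\delta)$ | $d^4+\alpha d^3$ |
| [DBPM20] with [ALV22] | i.i.d., approximate DPP | $\alpha d_\lambda\,\mathrm{polylog}(n,\kappa,1/\delta)$ | $\alpha d^\omega$ |
| Corollary 10 | i.i.d. | $O(\alpha d_\lambda\log(d/\delta))$ | $d^4+\alpha d^\omega$ |
| Theorem 2 | joint | $O(\alpha d_\lambda)$ | $\alpha d^\omega$, amortized |
| Theorem 3 | any row sketches | $\Omega(\alpha d_\lambda)$ if $C\le\alpha q\le cd/\log d$ | unrestricted |

*Table 1: The cost of the rate $1/(\alpha q)$. Times omit logarithmic factors and the input sparsity term.*

The sketches in Theorem 2 are dependent. They are generated centrally, once, before the iteration starts. The workers' computation and the communication in (1) are unchanged. If the sketches must be independent, Corollary 10 still reduces the polylogarithmic factor to a single logarithm. Our absolute constants are very large, and we make no claim of practical speedup.

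### 1.3 Related Work

Table 1 compares our results with the closest earlier work. A sharper analysis of surrogate sketches could not give Theorem 2. Take $A=I_d$, $\lambda=1$ and surrogate leverage score sketches of size $\alpha d$. Each coordinate is missed by all $q$ workers with probability at least $e^{-(\alpha+1)q}$, independently of the other coordinates. On a missed coordinate, (1) multiplies the error by $-1$. So if $(\alpha+1)q\le\frac12\log d$, then with probability at least $1-e^{-\sqrt d}$ the method fails to converge from a generic starting point.

The DPP sampler of Anari, Liu and Vuong [ALV22] can be substituted into the surrogate sketch. Up to a small total variation error, this already removes the restriction $\alpha\ge d$ and gives our running time. We therefore do not claim the running time alone as new.

Other approaches to inversion bias include weighted averaging, which costs a factor $d$ in the rate [DM19], and nearly unbiased sketches. LESS embeddings have bias $\epsilon$ at size $O(d\log d+\sqrt d/\epsilon)$ [DLDM21]. Debiased row sampling [NLLM25] uses at least order $d_\lambda\log d_\lambda$ rows and leaves a nonzero bias. Dense Gaussian sketches can be debiased exactly when $\lambda=0$, and approximately when $\lambda>0$ [RZP24], but they mix all the rows and are costly to apply.

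Our construction builds on several known ideas.

- Bravo-Hermsdorff and Gunderson [BG19] randomly delete or reweight one edge of a graph so as to preserve the expected Laplacian pseudoinverse. Our basic move is an instance of theirs. Reverse iterative volume sampling [DW18] rests on a related identity.
- Barriers for linear-size sparsification come from [BSS12]. Randomized versions with guaranteed accuracy and random size appear in [LS15, CMP16]. We also take from [CMP16] the idea of counting important rows by the growth of a determinant.
- Removing a constant fraction of the rows in each round follows [RR20]. See [Vau26] for a recent algorithm of this type.
- The recursive evaluation of rank-one updates is standard [Har09], and our lower bound is a counting argument in the spirit of [CKST19].

The new ingredient is the shared barrier on the sum of inverses. It only postpones moves, so it creates no bias, and a dimension-free determinant potential shows that it cannot postpone them for long.

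## 2 Thinned Sketches

We first normalize the data. Factor $H=R^\top R$, put $u_i=R^{-\top}a_i$, and define
$$Z(w)=R^{-\top}H_wR^{-1}=I+\sum_i(w_i-1)u_iu_i^\top,\qquad Y(w)=Z(w)^{-1}.$$
Then $\sum_i\|u_i\|^2=d_\lambda$, $\ \sum_iw_iu_iu_i^\top\preceq Z(w)$, and $\operatorname{err}(M)=\|RMR^\top-I\|$.

To control the effective dimension along with the spectrum, we append one coordinate to each row:
$$\tilde u_i=\big(u_i,\ \|u_i\|/\sqrt r\big),\qquad F(w)=\sum_iw_i\tilde u_i\tilde u_i^\top,\qquad D(w,w')=\|F(w)-F(w')\| .$$
The top left block gives $\|Z(w)-Z(w')\|\le D(w,w')$. Both diagonal blocks of $F(\mathbf 1)$ have norm at most one, so $F(\mathbf 1)\preceq2I$. The trace of $F(w)$ is $r+1$ times its last diagonal entry. Hence
$$D(w,\mathbf 1)\le\tfrac14\quad\Longrightarrow\quad F(w)\preceq3I\ \text{ and }\ \operatorname{tr}F(w)\le3r.\tag{2}$$

**Definition 2.** Let $w_i>0$ and $\ell=w_iu_i^\top Y(w)u_i$, which is less than one since $\lambda>0$. To *flip* row $i$, draw $s\in\{-1,1\}$ with $\Pr\{s=\pm1\}=(1\pm\ell)/2$ and replace $w_i$ by $(1+s)w_i$.

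A flip raises the expected weight by the factor $1+\ell$. This plays the role of the scaled regularization in [DBPM20]. For $b\in\mathbb R^n$ and $\phi\in\mathbb R^d$, put
$$\chi(w)=H_w^{-1}\big(A^\top\operatorname{diag}(w)b+\phi\big).$$
We call a random change of weights *unbiased* if it preserves the conditional expectation of $\chi(w)$ for all $b$ and $\phi$. Taking $b=0$ shows that it then preserves that of $H_w^{-1}$.

**Lemma 5.** *A flip is unbiased. It changes $Y(w)$ by $-\xi vv^\top$, where $v=\sqrt{w_i}\,Y(w)u_i$ and $\xi=s/(1+s\ell)$ has mean zero.*

**Proof.** We have $\mathbb E[\xi]=\frac12-\frac12=0$. The Sherman–Morrison formula gives the change in $Y(w)$. It also shows that $\chi(w)$ changes by $\xi\,w_iH_w^{-1}a_i\,(b_i-a_i^\top\chi(w))$. ∎

Algorithm 1 applies flips to $p$ sketches in turn, with the aim of removing a tenth of the rows of each. It maintains a barrier $B_k$ for each sketch and a shared barrier $W$. When the current sketch is $k$, we write
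$$P_\pm=B_k\pm\big(F(w_k)-F(w_k^0)\big),\qquad Q_\pm=W\pm\sum_{l=1}^p\big(Y(w_l)-Y(w_l^0)\big).$$

---

**Algorithm 1: one round of thinning.**

**Input:** weights $w_1^0,\dots,w_p^0$ and numbers $N,\beta>0$.

1. Set $\tau=10^{-7}\beta$, $\ \sigma=32\tau/\sqrt p$, $\ L=2\lceil\max\{N,d\}\rceil$ and $T=20pL$.
2. For each $k$, set $w_k=w_k^0$ and $B_k=\beta I_{d+1}$. Give sketch $k$ a list of $L$ slots, place its rows in distinct slots, and mark these rows *open*.
3. Set $W=\beta\sqrt p\,I_d$ and $k=1$. For $j\le T$, draw $\pi_j\in\{1,\dots,L\}$ and $z_j\in\{-1,1\}^d$ uniformly and independently.
4. For $j=1,\dots,T$, as long as $k\le p$:
   - If slot $\pi_j$ of sketch $k$ holds no open row, **shift**: add $(\beta\sqrt p/T)\,z_jz_j^\top$ to $W$.
   - Otherwise let $i$ be that row. Put $y=\sqrt{w_{ki}}\,\tilde u_i$, $\ v=\sqrt{w_{ki}}\,Y(w_k)u_i$, $\ g_\pm=y^\top P_\pm^{-1}y$ and $h_\pm=v^\top Q_\pm^{-1}v$.
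     - If $g_++g_->\tau$, **keep**: add $\beta yy^\top$ to $B_k$ and close the row.
     - Else if $h_++h_-\le\sigma$, **flip** the row and close it.
     - Else **wait**: do nothing.
   - If $\lceil N/2\rceil$ rows of sketch $k$ are closed, call it *finished* and increase $k$ by one.
5. If $\|\sum_{j\le T}z_jz_j^\top\|<(C_0-1)T$, return $w_1,\dots,w_p$. Otherwise return the input.

---

Here $C_0\ge4$ is an absolute constant for which the test in line 5 fails with probability at most $e^{-T}$ whenever $T\ge d$. It exists because a $T\times d$ matrix of random signs has norm at most $C(\sqrt T+\sqrt d+t)$ with probability $1-2e^{-t^2}$ [Ver18, Theorem 4.4.5].

The next lemma is the core of the paper. Parts (a)–(c) are proved in Appendix A, and part (d) in Appendix B.

**Lemma 6.** *Suppose that $\beta\le1/16$ and $\tau^2N\ge6r$, and that $D(w_k^0,\mathbf 1)\le1/4$ and $0.9N<\#(w_k^0)\le N$ for all $k$. Then the output of Algorithm 1 has the following properties.*

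*(a) Each change $w_k^0\mapsto w_k$ is unbiased.*

*(b) With probability one, $D(w_k,w_k^0)\le C_0\beta$ for all $k$, and $\|\sum_k(Y(w_k)-Y(w_k^0))\|\le C_0\beta\sqrt p$.*

*(c) $\Pr\{\#(w_k)>0.9N\}\le6e^{-\tau^2N/8}$ for each $k$.*

*(d) The output can be computed in time $O(p(N+d)d^{\omega-1})$.*

We now chain rounds together.

**Definition 3.** Given $\epsilon>0$, let $C_1=160\,(4\cdot10^8C_0)^2$ and
$$N_j=\frac{C_1r}{\epsilon^2}\,0.9^{-j},\qquad\beta_j=\frac{\epsilon}{40C_0}\,0.9^{j/4}.$$
Let $J\ge0$ be minimal with $N_J\ge n$. To *$\epsilon$-thin* a family of weight vectors, do the following for $j=J,\dots,1$: run Algorithm 1 with parameters $(N_j,\beta_j)$ on those vectors, if any, whose current size lies in $(N_{j-1},N_j]$.

**Lemma 7.** *Suppose that $D(w_k^0,\mathbf 1)\le1/4-\epsilon$ for $k\le q$. Then $\epsilon$-thinning is unbiased for each $k$, and its output always satisfies*
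$$D(w_k,w_k^0)\le\epsilon,\qquad\Big\|\sum_{k=1}^q\big(Y(w_k)-Y(w_k^0)\big)\Big\|\le\epsilon\sqrt q .$$
*Moreover, $\Pr\{\#(w_k)>tN_0\}\le e^{-r\sqrt t}$ for $t\ge1$, so that $\mathbb E[\#(w_k)]\le3N_0$. The running time is $O\big(\sum_k(\#(w_k^0)+d\log n)\,d^{\omega-1}\big)$.*

**Proof.** Since $\sum_{j\ge1}0.9^{j/4}<40$, we have $\sum_jC_0\beta_j\le\epsilon$. In round $j$ we have $\tau^2N_j=160r\cdot0.9^{-j/2}$. By induction, the assumptions of Lemma 6 hold in every round. Its parts (a) and (b) give unbiasedness and the two error bounds.

Choose $j\ge1$ with $N_{j-1}\le tN_0<N_j$, so that $0.9^{-j/2}\ge\sqrt t$. Sizes never increase. Thus if $\#(w_k)>tN_0$, there is a round $j+i$, with $i\ge0$, in which sketch $k$ took part and ended with size above $0.9N_{j+i}$. Using $0.9^{-i/2}\ge1+i/20$, the probability of this is at most
$$\sum_{i\ge0}6e^{-20r\sqrt t\,(1+i/20)}\le10e^{-20r\sqrt t}\le e^{-r\sqrt t}.$$

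Finally, sketch $k$ takes part only in rounds with $N_{j-1}<\#(w_k^0)$. Summing Lemma 6(d) over these rounds gives the running time. ∎

## 3 Unbiased Estimates of the Newton Step

Thinning $q$ copies of $\mathbf 1$ already gives parts (a)–(c) of Theorem 1, but it processes all $n$ rows $q$ times. To save time, we let the sketches share their early history.

**Proof of Theorem 1.** Put $\epsilon=1/(8\sqrt\alpha)$, and suppose first that $q=2^E$. Start with the single vector $\mathbf 1$. For $l=E,\dots,0$, thin the $q/2^l$ current vectors with accuracy
$$\epsilon_l=\epsilon\,2^{-l/2}(l+1)^{-2},$$
and then, if $l>0$, duplicate each of them. Since $\sum_l\epsilon_l\le2\epsilon\le1/4$, Lemma 7 applies at every level. This gives (a), and the last level gives (c).

Each final vector has $\|Z(w_k)-I\|\le2\epsilon$, so $\|Y(w_k)-I\|\le3\epsilon\le1/\sqrt\alpha$. A vector at level $l$ has $2^l$ final descendants. Therefore
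$$\Big\|\sum_{k=1}^q(Y(w_k)-I)\Big\|\le\sum_l2^l\,\epsilon_l\sqrt{q/2^l}\le2\epsilon\sqrt q .$$

For general $q$, run this construction once for each power of two in the binary expansion of $q$. The square roots of these powers sum to at most $3.5\sqrt q$. The total error is then at most $7\epsilon\sqrt q\le\sqrt{q/\alpha}$, which proves (b).

Normalization and the top levels cost $\tilde O(nd^{\omega-1})$. A level $l<E$ receives at most $q/2^l$ vectors of expected size $O(\alpha r2^l(l+2)^4)$. Its expected cost is $\tilde O(q(\alpha r+d)d^{\omega-1})$. ∎

Now consider a loss $f(x)=\frac1n\sum_if_i(x^\top\varphi_i)+\frac\lambda2\|x\|^2$, with each $f_i$ convex and twice differentiable. Its Hessian at $x_t$ is $H_t=A_t^\top A_t+\lambda I$, where the rows of $A_t$ are rescaled feature vectors. The construction above is unbiased in the sense of Section 2, so it debiases both estimators considered in [DBPM20].

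**Corollary 8.** *Let $w$ be any of the weight vectors that Theorem 1 produces for $A_t$. Then the Newton Sketch step $H_w^{-1}\nabla f(x_t)$ has expectation $H_t^{-1}\nabla f(x_t)$. If $\nabla f(x_t)=A_t^\top b_t+\lambda x_t$, the same is true of the sketch-and-solve step $H_w^{-1}(A_t^\top\operatorname{diag}(w)b_t+\lambda x_t)$.*

## 4 Convergence Analysis

Write $M=\frac1q\sum_k\hat H_k^{-1}$. For least squares, (1) reads $x_{t+1}-x^*=(I-MH)(x_t-x^*)$. Conjugating by $H^{1/2}$ gives
$$\|x_t-x^*\|^2\le\operatorname{err}(M)^{2t}\,\kappa\,\|x_0-x^*\|^2.\tag{3}$$

To reach input sparsity time we use standard leverage score sampling [DMMW12, Coh16, Tro12]. In time $O(\mathrm{nnz}(A)\log(n/\delta))+\tilde O(d^\omega+d^2/\eta^2)$, it returns a matrix $A'$ of $O(d\eta^{-2}\log(d/\delta))$ rescaled rows of $A$. This matrix satisfies $\mathbb E[A'^\top A']\preceq A^\top A$ and, with probability $1-\delta$,
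$$(1-\eta)A^\top A\preceq A'^\top A'\preceq(1+\eta)A^\top A.\tag{4}$$
If the required number of rows exceeds $n$, we take $A'=A$.

**Proof of Theorem 2.** The last claim follows from (3) and Theorem 1(b).

For the fast algorithm, draw one matrix $A'$ with $\eta=1/(4\sqrt{\alpha q})$. Apply Theorem 1 to $A'$ with parameters $16\alpha$, $q$ and $r=d_\lambda(A')+1$. The effective dimension is concave and increasing in the Gram matrix, so $\mathbb E[r]\le d_\lambda+1$. This gives the size bound. The time bound follows because $A'$ has $\tilde O(\alpha qd)$ rows and $r\le d+1$.

Let $H'=A'^\top A'+\lambda I$. Theorem 1(b) gives $(1-\eta)H'^{-1}\preceq M\preceq(1+\eta)H'^{-1}$. On the event (4), this implies $\operatorname{err}(M)\le2\eta/(1-\eta)\le1/\sqrt{\alpha q}$. Now apply (3). ∎

In this fast version the sketches are unbiased for $H'^{-1}$ rather than for $H^{-1}$. The difference is accounted for in the rate. The same sketches give a local guarantee for the convex losses of Section 3.

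**Theorem 9.** *Suppose that the Hessian of $f$ is $L_H$-Lipschitz. Let $\kappa$ and $\lambda_{\min}$ be the condition number and least eigenvalue of $H_t$. If the sketches of Theorem 2 are built for $A_t$, then with probability $1-\delta$ the update (1) satisfies*
$$\|x_{t+1}-x^*\|\le\sqrt{\frac\kappa{\alpha q}}\;\|x_t-x^*\|+\frac{L_H}{\lambda_{\min}}\|x_t-x^*\|^2 .$$

**Proof.** Write $\nabla f(x_t)=H_t(x_t-x^*)+e$, where $\|e\|\le\frac{L_H}2\|x_t-x^*\|^2$. Then
$$x_{t+1}-x^*=(I-MH_t)(x_t-x^*)-Me .$$
The bound on $\operatorname{err}(M)$ gives $\|I-MH_t\|\le\sqrt{\kappa/(\alpha q)}$ and $\|M\|\le2/\lambda_{\min}$. ∎

Thinning also improves the guarantee of [DBPM20] in its original model of independent workers.

**Corollary 10.** *For every $\alpha,q\ge1$ and $\delta\in(0,1/2)$, there is a row sketch $\hat H$ with $\mathbb E[\hat H^{-1}]=H^{-1}$ and expected size $O(\alpha d_\lambda\log(d/\delta))$, such that $q$ i.i.d. copies give the rate $1/(\alpha q)$ with probability $1-\delta$. It can be computed in expected time $O(\mathrm{nnz}(A)\log n+(d^4+\alpha d^\omega)\,\mathrm{polylog}(n,q,\kappa,1/\delta))$.*

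**Proof.** We use Theorems 5 and 7 and Lemma 8 of [DBPM20]. Within the stated time, they provide i.i.d. row sketches $\tilde H_k$ of expected size $\alpha d\,\mathrm{polylog}(n,q,\kappa,1/\delta)$ with $\mathbb E[\tilde H_k^{-1}]=H^{-1}$. (If this size exceeds $n$, take $\tilde H_k=H$.) Apply their Lemma 8 to each sketch and to the average. With probability $1-\delta/2$,
$$\max_k\operatorname{err}(\tilde H_k^{-1})\le1,\qquad\operatorname{err}\Big(\frac1q\sum_k\tilde H_k^{-1}\Big)\le\frac1{2\sqrt{\alpha q}} .$$

Each worker applies Theorem 1 to its own $\tilde H_k$, asking for one sketch $\hat H_k$ with parameter $\alpha'=128\alpha\log(4d/\delta)$. This preserves unbiasedness. The effective dimension of $\tilde H_k$ is $d-\lambda\operatorname{tr}\tilde H_k^{-1}$, which has mean $d_\lambda$. This gives the size bound.

Condition on matrices $\tilde H_k$ that satisfy the display. The matrices $X_k=H^{1/2}(\hat H_k^{-1}-\tilde H_k^{-1})H^{1/2}$ are then independent and centered, with norm at most $\nu=2/\sqrt{\alpha'}$. The matrix Hoeffding inequality [Tro12, Theorem 1.3] gives
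$$\Pr\Big\{\Big\|\sum_kX_k\Big\|\ge t\Big\}\le2d\,e^{-t^2/(8q\nu^2)} .$$
The right side equals $\delta/2$ at $t=\frac12\sqrt{q/\alpha}$. Now apply (3). ∎

## 5 Conclusion

Thinned sketches have exactly unbiased inverses and give distributed Newton averaging the rate $O(d_\lambda/(mq))$. In the worst case this is optimal among row sketches whenever $mq\le cd^2/\log d$. We do not know whether independent row sketches can attain this rate in spectral norm, or what the optimal rate is when $mq$ exceeds $d^2$ while $m$ remains small.

## Appendix A. Barrier Guarantees for Thinned Sketches

We prove parts (a)–(c) of Lemma 6, starting with three elementary matrix inequalities.

**Lemma 11.** *Let $X_\pm\succ0$ and $X=(X_++X_-)/2$. Then for every vector $z$,*
$$\det X_+\det X_-\le(\det X)^2,\qquad(z^\top X_+^{-1}z)(z^\top X_-^{-1}z)\ge(z^\top X^{-1}z)^2,\qquad X_+^{-1}+X_-^{-1}\succeq2X^{-1}.$$

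**Proof.** The first inequality is concavity of $\log\det$. For $z\ne0$, the function $1/(z^\top X^{-1}z)=\min\{x^\top Xx:x^\top z=1\}$ is concave in $X$. Together with the AM–GM inequality, this gives the second. Applying AM–GM to the second gives the third. ∎

We use the identity $\det(X+txx^\top)=(1+t\,x^\top X^{-1}x)\det X$. We also use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\log(1+x)\ge x/2$ for $x\in[0,1]$. Finally, we need two scalar tail bounds.

- *Azuma.* A martingale with at most $t$ increments, each of absolute value at most $\nu$, increases by more than $a$ with probability at most $e^{-a^2/(2t\nu^2)}$. The same holds for a decrease.
- *Chernoff.* Suppose that trials occur at predictable times, and each succeeds with conditional probability at least $\mu/t$. The probability that $t$ trials occur and fewer than $\mu/2$ of the first $t$ succeed is at most $e^{-\mu/8}$.

**Proof of Lemma 6(b).** We show by induction that $P_\pm\succ0$ and $Q_\pm\succ0$ throughout the loop. This holds initially, and shifts and keeps only increase these matrices.

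Each row is kept at most once, at its input weight. So (2) gives
$$B_k\preceq\beta\big(I+F(w_k^0)\big)\preceq4\beta I .$$
Hence $P_\pm\succ0$ implies $D(w_k,w_k^0)\le4\beta\le1/4$, and therefore $Y(w_k)\preceq2I$.

Suppose that a row has $g_++g_-\le\tau$. Lemma 11 gives $\tau\ge2y^\top B_k^{-1}y\ge\|y\|^2/(2\beta)$. Since $W\succeq\beta\sqrt p\,I$, it follows that
$$\ell\le2\|y\|^2\le\tau,\qquad2v^\top W^{-1}v\le\frac{8\|y\|^2}{\beta\sqrt p}\le\frac\sigma2.\tag{5}$$
In particular, $|\xi|\le2$ in every flip. A flip changes $P_\pm$ by $\pm syy^\top$ and $Q_\pm$ by $\mp\xi vv^\top$. Because $g_\pm\le\tau<1/2$ and $|\xi|h_\pm\le2\sigma<1/2$, all four matrices remain positive definite.

If the test in line 5 passes, then $W\preceq C_0\beta\sqrt p\,I$ and (b) follows. If it fails, the input is returned and (b) is trivial. ∎

**Proof of Lemma 6(a).** Condition on all the $\pi_j$ and $z_j$, which fixes the outcome of line 5. The loop makes a bounded number of flips. Each is selected before its coin is drawn, so Lemma 5 applies step by step. ∎

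**Proof of Lemma 6(c).** We now reveal $\pi_j$ and $z_j$ only at step $j$. Put $\zeta=e^{-\tau^2N/8}$. We will exclude six events, each of probability at most $\zeta$.

*Step 1: when the shared barrier is loose, few rows wait.* Define
$$\Psi=\log\det Q_++\log\det Q_--2\log\det W,\qquad\Gamma=Q_+^{-1}+Q_-^{-1}-2W^{-1}.$$
Initially $\Psi=0$. By Lemma 11, $\Psi\le0$ and $\Gamma\succeq0$ at all times. Call a step *loose* if $\operatorname{tr}\Gamma\le\sigma N/40$ at its start, and *tight* otherwise.

By (5), a row that would wait has $v^\top\Gamma v>\sigma/2$. Summing over the open rows of the current sketch gives
$$\sum vv^\top\preceq Y(w_k)Z(w_k)Y(w_k)\preceq2I .$$
So at most $4\operatorname{tr}\Gamma/\sigma$ rows would wait, which is at most $0.1N$ in a loose step. More than $0.4N$ rows are open. A loose step therefore closes a row with probability at least $0.3N/L$.

At most $pN$ rows are ever closed, while $(T/2)\cdot0.3N/L=3pN$. By Chernoff, the probability of $T/2$ or more loose steps is at most $e^{-3pN/8}\le\zeta$.

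*Step 2: tight steps increase $\Psi$.* Consider a shift along $z$. Put $\theta=\beta\sqrt p/T$, $\ e_\pm=\theta z^\top Q_\pm^{-1}z$ and $e_0=\theta z^\top W^{-1}z$. Then $e_0\le d/T\le1$, and $e_+e_-\ge e_0^2$ by Lemma 11. The shift changes $\Psi$ by
$$\log\frac{(1+e_+)(1+e_-)}{(1+e_0)^2}\ge\log\Big(1+\frac{e_++e_--2e_0}{(1+e_0)^2}\Big)\ge\log\Big(1+\frac{\theta\,z^\top\Gamma z}4\Big)\ge0.\tag{6}$$

A step is a shift with probability at least $1/2$, independently of $z$. We have $\mathbb E[z^\top\Gamma z]=\operatorname{tr}\Gamma$ and $\mathbb E[(z^\top\Gamma z)^2]\le3(\operatorname{tr}\Gamma)^2$. By the Paley–Zygmund inequality, $z^\top\Gamma z\ge\frac12\operatorname{tr}\Gamma$ with probability at least $1/12$. So with probability at least $1/24$, a tight step is a shift that increases $\Psi$ by at least
$$\log\Big(1+\frac{\theta\sigma N}{320}\Big)=\log\Big(1+\frac{\beta\tau N}{10T}\Big)\ge\frac{\beta\tau N}{20T}.$$

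Apply Chernoff, excluding an event of probability $e^{-T/384}\le\zeta$. If there are $T/2$ or more tight steps, then at least $T/96$ of them are such shifts. By (6), all shifts together then increase $\Psi$ by at least
$$\beta\tau N/1920>5200\,\tau^2N.\tag{7}$$

*Step 3: every sketch is finished.* A flip changes $\Psi$ by
$$\log(1-\xi h_+)+\log(1+\xi h_-)\ge\xi(h_--h_+)-4\sigma^2 .$$
The terms $\xi(h_--h_+)$ are martingale increments bounded by $2\sigma$, and there are at most $pN$ of them. By Azuma, their sum is at least $-\sigma^2pN$, except with probability $e^{-\sigma^2pN/8}\le\zeta$. All flips together then decrease $\Psi$ by at most
$$5\sigma^2pN=5120\,\tau^2N .$$

Keeps and waits do not change $\Psi$. Since $\Psi\le0$, the increase (7) is impossible, so there are fewer than $T/2$ tight steps. By Step 1 there are also fewer than $T/2$ loose steps. Outside the three excluded events, the loop therefore stops before step $T$, with every sketch finished.

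*Step 4: few rows are kept.* Fix $k$. During its turn, consider
$$\Phi=\log\det(P_+/\beta)+\log\det(P_-/\beta).$$
It starts at zero. By Lemma 11 and (2),
$$\Phi\le2\log\det(B_k/\beta)\le2\operatorname{tr}F(w_k^0)\le6r\le\tau^2N .$$

Shifts and waits do not change $\Phi$. A keep increases it by at least $\log(1+\beta\tau)\ge\beta\tau/2$. Since $\ell\le\tau$, a flip changes it by
$$\log(1+sg_+)+\log(1-sg_-)\ge(s-\ell)(g_+-g_-)-2\tau^2 .$$
As $\mathbb E[s]=\ell$, the terms $(s-\ell)(g_+-g_-)$ are martingale increments. They are bounded by $2\tau$, and there are at most $N$ of them. Except with probability $\zeta$, their sum is at least $-\tau^2N$. The number of keeps is then at most
$$\frac{4\tau^2N}{\beta\tau/2}\le0.1N .$$

*Step 5: many rows are deleted.* Sketch $k$ has closed at least $N/2$ rows, so it has made at least $0.4N$ flips. By Azuma, $\sum(s-\ell)\le\tau N$ over these flips, except with probability $\zeta$. The number of deleted rows is then
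$$\tfrac12\sum(1-s)\ge0.2N(1-\tau)-\tfrac12\tau N\ge0.1N .$$
The sixth excluded event is the failure of the test in line 5, which has probability at most $e^{-T}\le\zeta$. ∎

## Appendix B. Efficient Algorithms for Thinned Sketches

All updates in Algorithm 1 can be written as rank-one updates along vectors known in advance. This lets us batch them.

**Lemma 12.** *Let $K$ be an invertible matrix of order $O(d)$, and let $x_1,\dots,x_t$ be given vectors, with $t\le2d$. For $j=1,\dots,t$ we must report $x_j^\top K^{-1}x_j$, then receive a scalar $c_j$ and replace $K$ by $K+c_jx_jx_j^\top$. If $K$ stays invertible, this can be done in total time $O(d^\omega)$.*

**Proof.** Compute $G=X^\top K^{-1}X$, where $X=[x_1,\dots,x_t]$, and split the indices into two halves. Process the first half recursively using the block $G_{11}$. Let $\Delta$ be the diagonal matrix of the scalars received. By the Woodbury identity, the second diagonal block of $G$ becomes
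$$G_{22}-G_{21}\Delta(I+G_{11}\Delta)^{-1}G_{12}.$$
The inverse exists because $\det(I+G_{11}\Delta)$ is the ratio of the new and old determinants of $K$. Process the second half recursively using the updated block.

The cost satisfies $\mathcal T(t)=2\mathcal T(t/2)+O(t^\omega)$, so $\mathcal T(t)=O(t^\omega)$. One more matrix product gives the final $K$. ∎

**Proof of Lemma 6(d).** Each step needs only the numbers $\ell$, $g_\pm$ and $h_\pm$. For the current sketch, write $Z=Z(w_k)$ and $Y=Y(w_k)$, and define
$$K_\pm=\begin{pmatrix}Z&I\\I&Y\mp Q_\pm\end{pmatrix}.$$
The Schur complement of $Z$ is $\mp Q_\pm$. So $K_\pm$ is invertible, and the top left block of its inverse is $Y\mp YQ_\pm^{-1}Y$. With $x=\sqrt{w_{ki}}\,u_i$, we get
$$x^\top Z^{-1}x=\ell,\qquad(x,0)^\top K_\pm^{-1}(x,0)=\ell\mp h_\pm .$$

A flip leaves $Y\mp Q_\pm$ unchanged, so it is a rank-one update of $K_\pm$ along $(x,0)$. A shift is a rank-one update of $K_\pm$ along $(0,z_j)$. The matrices $Z$ and $P_\pm$ are updated only along $x$ and $y$, respectively. An open row still has its input weight, so all these vectors are determined by $k$, $\pi_j$ and $z_j$.

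Split the steps into blocks of $d$, starting a new block whenever $k$ changes. In each block, apply Lemma 12 to the five matrices $Z,P_\pm,K_\pm$ side by side, with coefficient zero for updates that are not made. There are $O(T/d+p)$ blocks. Forming the matrices $Z(w_k^0)$ and performing the test in line 5 cost $O(Td^{\omega-1})$. Since $T=O(p(N+d))$, the claim follows. ∎

## Appendix C. Lower Bound for Row Sketches

We use two standard results.

- If $G$ is an $m\times d$ standard Gaussian matrix with $m\ge d$, then each of the events $\sigma_{\min}(G)<\sqrt m-\sqrt d-t$ and $\|G\|>\sqrt m+\sqrt d+t$ has probability at most $e^{-t^2/2}$ [DS01, Theorem II.13].
- For $s\ge p\ge2$, a family of $s$ real polynomials of degree at most $D$ in $p$ variables has at most $(50Ds/p)^p$ sign patterns in $\{-,0,+\}^s$ [Mat02, Theorem 6.2.1].

**Proof of Theorem 3.** By decreasing $c$, we may assume that $d$ is large and $N\le d^2$. Let $A$ be a standard Gaussian matrix with $n=101N$ rows. There are at most $(101e)^N\le e^{6N}$ sets $J$ of $N$ rows. So with probability at least $1-e^{-26N}-e^{-N}$,
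$$\|A\|\le13\sqrt N\quad\text{and}\quad\sigma_{\min}(A_{J^c})\ge\sqrt N\ \text{ for all }|J|=N.\tag{8}$$
On this event, $NI\preceq H\preceq170NI$ and $d_\lambda\ge d/2$.

Put $\eta=10^{-4}\sqrt{d/N}$. We show that, with positive probability, (8) holds and every average $M=\frac1q\sum_k\hat H_k^{-1}$ allowed in the theorem has $\operatorname{err}(M)>\eta$. This suffices, because $I-MH$ then has a real eigenvalue of modulus above $\eta$, and we can take $x_0-x^*$ to be its eigenvector.

*An accurate average predicts the unused rows.* Suppose that (8) holds and $\operatorname{err}(M)\le\eta$. Let $J$ be a set of $N$ rows containing all the $S_k$, and let $G=A_{J^c}$. The entries of $M$ lie in $[-1,1]$. Round them down to multiples of $d^{-5}$ to obtain $\hat M$. Then
$$\operatorname{err}(\hat M)\le\eta+170Nd^{-4}\le2\eta,$$
so $\|\hat M^{-1}-H\|\le4\eta\|H\|\le\sqrt{dN}/10$. Equivalently,
$$\|G^\top G-X\|\le\sqrt{dN}/10,\qquad\text{where }X=\hat M^{-1}-A_J^\top A_J-I.\tag{9}$$

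*There are few predictions.* Fix $J$ and condition on $A_J$. There are at most $N(N^2+1)^N$ choices of $q$ and of sets $S_k\subseteq J$. For each choice, $M$ depends on at most $2N$ real parameters.

Let $\Delta=\prod_k\det\hat H_k$. The rounded matrix $\hat M$ is determined by the signs of $\Delta$ and of $\Delta\cdot(M_{ij}-t)$, where $t$ ranges over the multiples of $d^{-5}$ in $[-1,1]$. These are at most $4d^7$ polynomials in the parameters, each of degree at most $qd\le d^3$. By the sign pattern bound, $X$ belongs to a set of $e^{O(N\log d)}$ matrices. This set depends only on $A_J$, so it is independent of $G$.

*Each prediction is unlikely to be correct.* Fix $X$. Let $G_j$ consist of the first $j$ columns of $G$, and let $g_{j+1}$ be the next column. If (8) and (9) hold, then for every $j<d$:

1. $\sigma_{\min}(G_j)\ge\sqrt N$;
2. the vector $G_j^\top g_{j+1}$ lies in a fixed ball in $\mathbb R^j$ of radius $\varrho=\sqrt{dN}/10$.

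Given $G_j$ satisfying the first condition, the vector $G_j^\top g_{j+1}$ is Gaussian with density at most $(2\pi N)^{-j/2}$. The ball has volume at most $(2\pi e\varrho^2/j)^{j/2}$. For $j\ge d/2$, the conditional probability of the second condition is therefore at most
$$\Big(\frac{ed}{100j}\Big)^{j/2}\le e^{-j}.$$
Multiplying over $d/2\le j<d$ shows that (8) and (9) hold together with probability at most $e^{-d^2/8}$.

Now take a union bound over $J$ and $X$. The probability that (8) holds and some allowed $M$ has $\operatorname{err}(M)\le\eta$ is at most
$$\exp\big(6N+O(N\log d)-d^2/8\big).$$
This is below $1/2$ when $N\le cd^2/\log d$ and $c$ is small enough. Since (8) holds with probability above $1/2$, the required matrix $A$ exists. ∎
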